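# Exact convex imaging of random point scatterers from one intensity pattern

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many scatterers can be imaged by the convex program of Chai, Moscoso and Papanicolaou when there is one point source and no phases are recorded. The image window is a square mesh of $K$ points parallel to a planar array of fewer than $4K$ receivers. We use single scattering and the Fresnel approximation, with an irrational Fresnel number. Each mesh point independently carries a scatterer with probability $\theta$, and the reflectivities are independent and positive, with a fixed density of finite variance. We prove that recovery is exact with probability tending to one if $\theta K\to\infty$, provided that $\theta$ is below an absolute constant or that the window is at most a tenth as wide as the array. In the second case every mesh point may be occupied. No mask, reference wave or knowledge of the support is needed. The proof shows that the intensity vanishes at more than $K/2$ points and that these points determine the scene. Examples show that the result cannot be extended to all scenes or to a bounded expected number of scatterers. For full windows the number of receivers is optimal up to a factor of four.

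## 1. Introduction

An active array locates scatterers by illuminating them and processing the echoes. At optical frequencies its sensors report only intensities, which are quadratic in the reflectivity vector $\rho\in\mathbb R^K$. Chai, Moscoso and Papanicolaou [7] made this problem linear by taking $\rho\rho^T$ as the unknown, and proposed to find this matrix by nuclear norm minimization. They considered a very economical experiment, a single point source in a homogeneous medium, and stated that the scatterers are then recovered exactly. Their argument rests on a restricted isometry bound which, as we explain in §5, is not available.

The rigorous theory that followed changed the experiment. The lifted program, now called PhaseLift, is exact for Gaussian measurement vectors [6], and positive semidefiniteness alone then selects the solution [10]. For diffraction data it is exact with several random masks [5, 13], whose number has recently been reduced to $O(\log K)$ [16, 3]. There are also guarantees for a few specially designed masks [18], and for a single pattern when a strong reference point is added to the object [17]. For one pattern without a reference, uniqueness is known [15, 12], as is local convergence of a non-convex iteration [8]. Jaganathan, Oymak and Hassibi [19] recover random signals with $K^{1/2-\varepsilon}$ nonzero entries from one Fourier pattern, using a semidefinite program after the support has been found combinatorially.

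In this paper we return to the experiment and the program of [7]. We show that, in the Fresnel regime, a random planar scene is recovered exactly from fewer than $4K$ intensities. The number of scatterers may grow arbitrarily slowly or be proportional to $K$. It may even equal $K$ if the window is at most a tenth as wide as the array. Theorem 4.6 gives the precise hypotheses. To our knowledge, no earlier guarantee for this program covers a number of scatterers proportional to $K$ with $O(K)$ intensities from one point source.

The mechanism is simple. The scattered field is a speckle pattern, and it vanishes at about $\pi K/6$ isolated dark points. Because the reflectivities are real, each dark point imposes two real linear equations on every column of a feasible positive semidefinite matrix. Since $\pi>3$, there are more equations than unknowns.

The difficulty is to prove that these equations have rank $K-1$. The dark points depend on the scene, and a sparse scene has far fewer parameters than dark points, so they cannot be treated as generic points. We use monodromy to show that all sets of complex zeros of a given size have the same rank. We then bound this rank by degenerating the scene to three scatterers.

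Several ingredients are borrowed. Point zeros were used in phase retrieval algorithms by Wackerman and Yagle [20] and by Chen *et al.* [9]. Their density in Gaussian speckle goes back to Berry [2]. That real zeros constrain a Gram matrix is standard in the theory of sums of squares, and the certificate argument of §3 follows the pattern of [6, 10]. The monodromy argument adapts the uniform position principle of Harris [14].

We describe the model in §2. In §3 we give a condition on the dark points that implies exact recovery, and in §4 we verify it for random scenes. Section 5 contains examples and lower bounds, and §6 lists what remains open.

## 2. Problem description

The array is a square of side $a$ in the plane $x_3=0$, with a source of wavelength $\lambda$ at the origin. The image window consists of the points

$$y_j=(hj,L),\qquad j\in W=\{-n,\dots,n\}^2,\qquad h=\lambda L/a .$$

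Thus the mesh size is the Rayleigh length, as in [7]. There are $K=(2n+1)^2$ mesh points, and the window has side $a_0=2nh$. The receivers are at

$$x_p=\Big(\frac{ap}{4n+1},0\Big),\qquad p\in\{-2n,\dots,2n\}^2,$$

so there are $N=(4n+1)^2<4K$ of them. Neglecting multiple scattering, the field at $x_p$ is

$$\sum_{j\in W}\rho_j\,\widehat G_0(0,y_j)\widehat G_0(x_p,y_j),\qquad \widehat G_0(x,y)=\frac{e^{i\kappa|x-y|}}{4\pi|x-y|},\quad \kappa=\frac{2\pi}{\lambda}.$$

Put $\alpha=2\pi\lambda L/a^2$ and $\xi_p=2\pi p/(4n+1)$. Then $2\pi/\alpha$ is the Fresnel number of the array, and $a_0/a=\alpha n/\pi$. Define

$$m_j=e^{i\alpha|j|^2},\qquad g_j(\xi)=m_je^{-ij\cdot\xi},\qquad \psi_\rho(\xi)=\sum_{j\in W}\rho_jg_j(\xi),\qquad \xi\in\mathbb T^2=(\mathbb R/2\pi\mathbb Z)^2 .$$

If $n$ and $\alpha$ are fixed and $L/\lambda\to\infty$, so that $L\gg a\gg\lambda$, Taylor expansion of the distances gives

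$$(4\pi L)^2\,\widehat G_0(0,y_j)\widehat G_0(x_p,y_j)=e^{i\kappa(2L+|x_p|^2/2L)}g_j(\xi_p)+O(\lambda/L). \tag{1}$$

In the Fresnel approximation the data are therefore $b_I=(|\psi_\rho(\xi_p)|^2)_p$. We write this as

$$b_I=\mathcal L(X_0),\qquad X_0=\rho\rho^T,\qquad \mathcal L(X)_p=g(\xi_p)^TX\,\overline{g(\xi_p)},$$

where $\mathcal L$ acts on real $K\times K$ matrices. Let $\mathcal L_L$ be the operator formed in the same way from the left side of (1). Then $\mathcal L_L\to\mathcal L$ as $L/\lambda\to\infty$.

In a *random scene* the $\rho_j$ are independent. Each is zero with probability $1-\theta$, and otherwise has the law of a fixed positive random variable $\varrho$ that has a density and a finite second moment. We denote the support of $\rho$ by $S$. The parameters $\theta\in(0,1]$ and $\alpha>0$ may depend on $n$. Limits of probabilities refer to $n\to\infty$.

## 3. Imaging using dark points

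The programs proposed in [7] are

$$\min\|X\|_*\quad\text{subject to}\quad \|\mathcal L(X)-b_I\|_{\ell_2}\le\eta,\quad X\ge0, \tag{2}$$

and the variant that adds $X\succeq0$, in which case the nuclear norm $\|X\|_*$ is the trace. Here $X\ge0$ is entrywise, $X\succeq0$ means symmetric positive semidefinite, and $\eta$ bounds the noise.

**Definition 3.1.** A *dark point* of $\rho$ is a zero of $\psi_\rho$ in $\mathbb T^2$. It is *simple* if the differentials of $\psi_\rho$ and $\overline{\psi_\rho}$ are linearly independent there. A nonzero $\rho\in\mathbb R^W$ is *determined by its dark points* if there is a finite set $Z$ of simple dark points such that every $w\in\mathbb R^W$ with $\psi_w=0$ on $Z$ is a multiple of $\rho$.

The dark points need not lie at receivers, and the program does not have to find them.

**Theorem 3.2.** *Suppose that $\rho$ is determined by its dark points. Then there is a constant $C$, depending on $n$, $\alpha$ and $\rho$, such that*

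$$\|X-X_0\|_F\le C\,\|\mathcal L(X-X_0)\|_{\ell_2} \tag{3}$$

*for every real matrix $X$ that satisfies $X\succeq0$ or $\|X\|_*\le\|X_0\|_*$. The same holds for $\mathcal L_L$, with constant $2C$, when $L/\lambda$ is sufficiently large.*

*Proof.* Normalize $\|\rho\|_{\ell_2}=1$ and put

$$H=X-X_0,\qquad e=\|\mathcal L(H)\|_{\ell_2},\qquad P=I-\rho\rho^T,\qquad H_\perp=PHP .$$

Let $Y$ be a positive multiple of $\sum_{\xi\in Z}\operatorname{Re}\,g(\xi)g(\xi)^*$. For real $w$, the number $w^TYw$ is proportional to $\sum_Z|\psi_w|^2$. We can therefore choose the multiple so that $cP\preceq Y\preceq P$ for some $c>0$.

The function $g(\xi)^TH\overline{g(\xi)}$ is a trigonometric polynomial of degree at most $2n$ in each variable. It is determined linearly by its values at the $\xi_p$, and its mean is $\operatorname{tr}H$. Hence

$$|\operatorname{tr}H|+|\langle Y,H\rangle|\le C_1e .$$

In particular, either hypothesis on $X$ gives $\|X\|_*\le1+C_1e$. On the other hand,

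$$\|X\|_*\ge\rho^TX\rho+\|PXP\|_*=1+\operatorname{tr}H-\operatorname{tr}H_\perp+\|H_\perp\|_*,$$

$$\operatorname{tr}H_\perp=\langle P-Y,H_\perp\rangle+\langle Y,H\rangle\le(1-c)\|H_\perp\|_*+C_1e .$$

It follows that $c\|H_\perp\|_*\le3C_1e$.

The difference $H-H_\perp$ has the form $\rho w^T+w'\rho^T$, so (3) follows if $\mathcal L$ is injective on such matrices. Suppose that one of them is in the kernel. Then $\psi_\rho\overline{\psi_w}+\psi_{w'}\overline{\psi_\rho}$ vanishes identically. Differentiating at a simple dark point shows that $\psi_w=\psi_{w'}=0$ there. Thus $w$ and $w'$ are multiples of $\rho$. The matrix is then a multiple of $\rho\rho^T$ with zero trace, so it is zero.

The last assertion holds as soon as $\|\mathcal L_L-\mathcal L\|\le1/(2C)$. □

## 4. Main result

Throughout this section $n\ge2$ and $\alpha/\pi$ is irrational. We first complexify the dark points. For $w\in\mathbb C^W$ and $z\in(\mathbb C^*)^2$, write $z^j=z_1^{j_1}z_2^{j_2}$ and set

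$$F_w(z)=\sum_jw_jm_jz^j,\qquad \widetilde F_w(z)=\sum_jw_jm_j^{-1}z^{-j}.$$

A *zero of $w$* is a solution of $F_w(z)=\widetilde F_w(z)=0$. It is *simple* if the Jacobian of this system is invertible. For real $w$ and $z=(e^{-i\xi_1},e^{-i\xi_2})$, the two functions equal $\psi_w(\xi)$ and $\overline{\psi_w(\xi)}$. Thus the dark points are the zeros on the unit torus, and the two notions of simplicity agree.

The *rank* of a finite set $T\subset(\mathbb C^*)^2$ is the rank of the $2|T|$ functionals $w\mapsto F_w(z)$ and $w\mapsto\widetilde F_w(z)$, $z\in T$, on the whole space $\mathbb C^W$.

We use two properties of a support $S\subset W$. In the second, $0<\varepsilon\le1/10$.

**(A)** For any six distinct points of $(\mathbb C^*)^2$, the twelve associated functionals are linearly independent on $\mathbb C^S$.

**(B$_\varepsilon$)** There are $s_0,s_1,s_2\in S$ within $\ell_\infty$ distance $\varepsilon n$ of $(-n,-n)$, $(n,-n)$ and $(-n,n)$, respectively, such that $u=s_1-s_0$ and $v=s_2-s_0$ satisfy the following. We have $u\cdot v\ne0$, and for each of $u$, $v$ and $u-v$, the greatest common divisor of the two coordinates is less than $1/(4\varepsilon)$.

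The first lemma says that the zeros of a generic scene on $S$ are interchangeable.

**Lemma 4.1.** *Suppose that $S$ satisfies (A) and that some vector in $\mathbb C^S$ has six simple zeros. Then there are integers $D$ and $r(0),\dots,r(D)$ with the following properties.*

**R1** *Almost every $\rho\in\mathbb R^S$ has exactly $D$ zeros. They are simple, and any $k$ of them have rank $r(k)$.*

**R2** *If $T$ is a set of simple zeros of any vector in $\mathbb C^S$, then $|T|\le D$ and the rank of $T$ is at most $r(|T|)$.*

**R3** *If $r(k)<r(D)$, then $r(k+1)>r(k)$.*

*Proof.* For $k\le6$, let $I_k$ be the variety of tuples $(\rho,z^{(1)},\dots,z^{(k)})$ in which $\rho\in\mathbb C^S$ and the $z^{(i)}$ are distinct zeros of $\rho$. By (A), it is a vector bundle of rank $|S|-2k$ over the irreducible variety of distinct $k$-tuples. Hence it is smooth and irreducible, of dimension $|S|$.

The differential of the projection $I_1\to\mathbb C^S$ is invertible exactly at simple zeros, so the projection is dominant. A dominant map between irreducible complex varieties of equal dimension is a finite unramified covering over some nonempty Zariski open set $U$. Let $D$ be its degree. Simple zeros persist under perturbation, so $D\ge6$.

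The part of $I_6$ above $U$ is a nonempty Zariski open subset of an irreducible variety, and so it is connected. Therefore the monodromy group of the covering acts 6-transitively on the $D$ zeros. A finite 6-transitive permutation group is alternating or symmetric; this is a consequence of the classification of finite simple groups [4]. In particular the group is transitive on subsets of size $k$, for every $k$.

Consequently the pairs $(\rho,T)$, with $\rho\in U$ and $T$ a set of $k$ zeros of $\rho$, form a connected complex manifold. Let $r(k)$ be the largest rank of $T$ on this manifold. The rank is smaller only on a proper analytic subset. Locally in $U$, the exceptional $\rho$ therefore lie in the zero set of a nonzero holomorphic function, and such a set meets $\mathbb R^S$ in a null set. This proves R1.

For R2, perturb the given vector into $U$. Its simple zeros persist, and their rank cannot decrease under a small perturbation.

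For R3, suppose that $r(k+1)=r(k)$, and fix $k$ zeros of a vector as in R1. The functionals of every other zero lie in the span of theirs, so $r(D)=r(k)$. □

By R2, we may bound $r(k)$ from below using any convenient vector supported in $S$. We use one with three nonzero entries. Put

$$k_0=n\big(2\lfloor(1-2\varepsilon)n\rfloor+1\big)=\big(\tfrac12-\varepsilon+o(1)\big)K .$$

**Lemma 4.2.** *If $S$ satisfies (B$_\varepsilon$), then some vector supported on $\{s_0,s_1,s_2\}$ has a set of simple zeros of rank $K-1$, and a set of $k_0$ simple zeros of rank $2k_0$.*

*Proof.* We have $u_1,v_2\in[(2-2\varepsilon)n,2n]$ and $|u_2|,|v_1|\le\varepsilon n$. Hence $|u\cdot v|\le4\varepsilon n^2$, and for all $x\in\mathbb R^2$,

$$|x_1u+x_2v|_\infty\ge(2-3\varepsilon)n|x|_\infty,\qquad \max(|x\cdot u|,|x\cdot v|)\ge(2-3\varepsilon)n|x|_\infty. \tag{4}$$

Let $\Lambda=\mathbb Zu+\mathbb Zv$. By the first inequality, each coset of $\Lambda$ meets $W$ in a subset of a parallelogram $c+\{0,u,v,u+v\}$, with $c$ in that coset.

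Let $o$ be the center of the circle through $s_0,s_1,s_2$. Multiplying $z_i$ by $e^{-2i\alpha o_i}$, and $F,\widetilde F$ by constants, we may assume that

$$m_j=e^{i\alpha(|j-o|^2-|s_0-o|^2)}.$$

Then $m_j=1$ at the three points. The numbers $d_j=m_j^2$ satisfy

$$d_{s_0+x+u}/d_{s_0+x}=e^{4i\alpha x\cdot u},\qquad d_{s_0+x+v}/d_{s_0+x}=e^{4i\alpha x\cdot v}. \tag{5}$$

Take a generic $t\in(\mathbb C^*)^2$ and put $\beta=t^u$, $\gamma=t^v$. Let $\rho^0$ have the entries

$$\beta/\gamma-\gamma/\beta,\qquad \gamma-1/\gamma,\qquad 1/\beta-\beta$$

at $s_0,s_1,s_2$. Let $\Gamma=\{\zeta:\zeta^u=\zeta^v=1\}$ be the character group of $\mathbb Z^2/\Lambda$. Substitution shows that all points of $t\Gamma\cup t^{-1}\Gamma$ are zeros of $\rho^0$. They are simple: in the variables $\log z^u,\log z^v$, the Jacobian is, up to a nonzero factor, the product of the three entries.

*The rank of $t\Gamma\cup t^{-1}\Gamma$.* Suppose that all these points are zeros of $w\in\mathbb C^W$. Fourier inversion on $\Gamma$ gives four equations on each coset of $\Lambda$:

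$$\sum_j\frac{w_j}{m_j}\,\big(\chi_j,\ d_j\chi_j,\ \chi_j^{-1},\ d_j\chi_j^{-1}\big)=0. \tag{6}$$

Here $j$ runs over $c+\{0,u,v,u+v\}$, the numbers $\chi_j=t^{j-c}$ are $1,\beta,\gamma,\beta\gamma$, and $w_j=0$ outside $W$.

The determinant of (6) is a Laurent polynomial in $\beta$ and $\gamma$. Laplace expansion along the first two rows shows that the coefficients of $\gamma^2$ and $\beta^2$ are

$$\pm(d_{c+u}-d_c)(d_{c+u+v}-d_{c+v})\qquad\text{and}\qquad\pm(d_{c+v}-d_c)(d_{c+u+v}-d_{c+u}).$$

Suppose that both vanish, and put $x=c-s_0$. By (5) and the irrationality of $\alpha/\pi$, both $x\cdot u$ and $x\cdot v$ belong to $\{0,-u\cdot v\}$. Then (4) gives $|x|_\infty\le4\varepsilon n$, and $x$ is orthogonal to some $y\in\{u,v,u-v\}$. A nonzero integer vector orthogonal to $y$ has $\ell_\infty$ norm at least $|y|_\infty/\gcd(y_1,y_2)>4\varepsilon n$. Hence $x=0$.

For generic $t$, therefore, $w$ vanishes outside $s_0+\Lambda$. On that coset we have $c=s_0$, and the $d_j$ are $1,1,1,e^{4i\alpha u\cdot v}$. The last differs from $1$, so the first two equations of (6) give $w_{s_0+u+v}=0$. The vectors $(1,\beta,\gamma)$ and $(1,1/\beta,1/\gamma)$ are independent, so $w$ is a multiple of $\rho^0$. The rank is thus $K-1$.

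*An independent subset.* Let

$$A=\{j\in W:\ j_1\ge1,\ |j_2|\le(1-2\varepsilon)n\}.$$

This set has $k_0$ points, and they are distinct modulo $\Lambda$ by (4). Hence there is $\Gamma_0\subset\Gamma$ of size $k_0$ for which the matrix $(\zeta^j)_{\zeta\in\Gamma_0,\,j\in A}$ is invertible.

Consider the $2k_0$ functionals of $t\Gamma_0$ on the coordinates $A\cup(-A)$, and divide the columns $j$ and $-j$ by $t^j$. We obtain

$$\begin{pmatrix}(m_j\zeta^j)&(m_{-j}t^{-2j}\zeta^{-j})\\ (m_j^{-1}t^{-2j}\zeta^{-j})&(m_{-j}^{-1}\zeta^j)\end{pmatrix}.$$

The diagonal blocks are invertible, and the other two tend to zero as $t_1\to\infty$. The determinant is therefore a nonzero Laurent polynomial in $t$. For generic $t$, the set $t\Gamma_0$ has rank $2k_0$. □

**Corollary 4.3.** *Suppose that $S$ satisfies (A) and (B$_\varepsilon$). Outside a null subset of $\mathbb R^S$, every $\rho$ with at least $K-1-k_0$ dark points is determined by its dark points.*

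*Proof.* Since $k_0\ge6$, Lemma 4.1 applies. Lemma 4.2 and R2 give $r(k_0)=2k_0$ and $r(D)\ge K-1$. Equality holds in the latter because $\rho$ is in the kernel. By R3,

$$r(k)\ge\min(K-1,\,k+k_0)\qquad\text{for }k_0\le k\le D.$$

Now apply R1 to the set of dark points. □

The required number $(\frac12+\varepsilon+o(1))K$ is nearly optimal, since Definition 3.1 needs at least $(K-1)/2$ points. We next check the two properties for random supports.

**Lemma 4.4.** *Suppose that $\theta K\to\infty$. Then (A) holds with probability $1-o(1)$. For fixed $\varepsilon$, (B$_\varepsilon$) holds with probability $1-O(\varepsilon)-o(1)$.*

*Proof.* If (A) fails, then $S$ lies in the zero set of a function

$$R(j)=q^{|j|^2}E(j)+E'(j),\qquad q=e^{2i\alpha}.$$

Here each of $E$ and $E'$ is a linear combination of six distinct characters $j\mapsto\zeta^j$, and they are not both zero. A nonzero combination of this kind cannot vanish on a $6\times6$ square of lattice points. Indeed, polynomials of degree at most five interpolate arbitrary values at six points $\zeta$.

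We use the theorem of Evertse, Schlickewei and Schmidt [11]. It states that if $c_1,\dots,c_k\in\mathbb C^*$ and a subgroup of $(\mathbb C^*)^k$ has rank $r$, then the number of solutions of $\sum c_ix_i=1$ in that subgroup with no vanishing subsum is bounded in terms of $k$ and $r$ only.

At a zero $j$ of $R$, partition the nonzero terms of $R$, of which there are at most twelve, into minimal vanishing blocks. Within a block, the vector of ratios of the terms to one of them lies in a coset of a group of rank at most three. By the theorem, it takes a bounded number of values as $j$ varies. Fix the partition and these values. There are two cases.

- No block mixes terms of $q^{|j|^2}E$ with terms of $E'$. Then the corresponding $j$ form a coset of a subgroup of $\mathbb Z^2$, and $E=E'=0$ on this coset.
- Some block is mixed. Then $q^{|j|^2}\zeta^j$ is constant on the corresponding $j$, for some $\zeta$. These $j$ lie on a circle or a line. Otherwise four of the vectors $(1,j,|j|^2)$ would be independent, and an integer combination of them would equal $(0,0,0,l)$ with $l\ne0$. This would give $q^l=1$, which is impossible.

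Thus the zero set of $R$ is covered by at most $C_0$ sets of these two types, where $C_0$ is an absolute constant.

Fix an integer $J\ge3$. Call circles, lines and cosets of index greater than $J$ *thin*. The union of the other sets in the cover is periodic modulo $J!$. It omits a point of every $6\times6$ square, so it omits at least $1/36$ of the residue classes. With probability $1-o(1)$, every class contains at least $|S|/(2(J!)^2)$ points of $S$. On this event, failure of (A) implies that one thin set contains $\delta|S|$ points of $S$, where $\delta=1/(72C_0)$. A proportion at least $\delta^9$ of the 9-tuples of $S$ then lie in a thin set.

Consider nine independent uniform points of $W$. They lie on a circle or a line with probability $O(1/n)$. If they do not, their differences generate a subgroup of some index $k\le8n^2$. There are at most $k^2$ subgroups of index $k$. In each quotient one of the two unit vectors has order at least $\sqrt k$, so each coset contains at most a fraction

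$$k^{-1/2}+(2n+1)^{-1}\le3k^{-1/2}$$

of $W$. The nine points therefore lie in a thin set with probability at most

$$\sum_{k>J}k^2(3k^{-1/2})^8+o(1)\le3^8/J+o(1).$$

Since $|S|\to\infty$ in probability, nine points sampled from $S$ have this same law up to $o(1)$ in total variation. By Markov's inequality, (A) fails with probability at most $3^8/(\delta^9J)+o(1)$. As $J$ is arbitrary, the first assertion follows.

For (B$_\varepsilon$), the three corner squares have side $\ell=\lfloor\varepsilon n\rfloor+1$, and they all meet $S$ with probability $1-o(1)$. Choose $s_i$ uniformly among the points of $S$ in the $i$th square. The $s_i$ are then independent and uniform in their squares. The probability that $u\cdot v=0$ is at most $1/\ell$. For each of $u$, $v$ and $u-v$, the divisor condition fails with probability at most

$$\sum_{1/(4\varepsilon)\le d\le2n}\Big(\frac1d+\frac1\ell\Big)^2=O(\varepsilon)+o(1).\qquad\square$$

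It remains to count the dark points. Positive reflectivities have a nonzero mean, and this produces a coherent reflection that must be controlled.

**Lemma 4.5.** *There is an absolute constant $\theta_0>0$ with the following property. Suppose that $\theta K\to\infty$, and that $\theta\le\theta_0$ or $a_0\le a/10$. Then a random scene has at least $0.502K$ dark points with probability $1-o(1)$.*

*Proof.* Let $\mu$ and $\sigma^2$ be the mean and variance of $\rho_j$. Then $\sigma^2\ge\theta\operatorname{Var}\varrho$. The ratio $\mu^2/\sigma^2$ is bounded, and it is at most $\theta/(1-\theta)$ when $\theta<1$. For $\tau\in B=[0,1]^2$, write

$$\frac{\psi_\rho(\xi+\tau/n)}{\sigma\sqrt K}=f_\xi(\tau)+e_\xi(\tau),$$

where $e_\xi$ is the expectation of the left side. Fix a set $\Omega\subset\mathbb T^2$ of positive measure.

*The fluctuating part.* Let $f_\infty$ be the stationary circular complex Gaussian field whose spectral measure is the uniform probability measure on $[-1,1]^2$. Take $\xi,\xi'$ uniform in $\Omega$, independent of each other and of $\rho$. We claim that $(f_\xi,f_{\xi'})$ converges in law in $C(B)^2$ to two independent copies of $f_\infty$.

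Tightness holds because the expected squared $H^2(B)$ norms are bounded. A real linear functional of finitely many values has the form

$$\frac1{\sigma\sqrt K}\sum_j(\rho_j-\mu)\operatorname{Re}c_j,\qquad c_j=g_j(\xi)\phi(j/n)+g_j(\xi')\phi'(j/n),$$

where $\phi$ and $\phi'$ are fixed exponential sums. Given $\xi,\xi'$, its variance is

$$\frac1{2K}\sum_j\big(|\phi(j/n)|^2+|\phi'(j/n)|^2\big)$$

plus real parts of sums $K^{-1}\sum_jc_j'e^{-ij\cdot\omega}$. In these sums the $c_j'$ are bounded and deterministic, and $\omega\in\{2\xi,2\xi',\xi\pm\xi'\}$. By Parseval's identity they tend to zero in probability. Lindeberg's condition holds because $\sigma^2K\to\infty$, the ratio $\theta/\sigma^2$ is bounded, and $\mathbb E\varrho^2<\infty$. This proves the claim.

*Counting zeros.* Let $\nu(f)$ be the number of zeros of $f$ in the interior of $B$. The real and imaginary parts of $f_\infty$ are independent, with variance $1/2$. Their four first derivatives at a point are independent of each other and of the value, with variance $1/6$. A $2\times2$ standard Gaussian matrix has expected absolute determinant $1$. Hence the zeros of $f_\infty$ are almost surely nondegenerate, and the Kac–Rice formula [1, Chapter 6] gives

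$$\mathbb E\,\nu(f_\infty)=\frac1\pi\cdot\frac16 .$$

Define

$$\Phi_R(f)=\min\Big\{R,\ \inf_{f'\in C(B)}\big(\nu(f')+R\|f-f'\|_\infty\big)\Big\}.$$

This functional is bounded and $R$-Lipschitz, and $\Phi_R\le\nu$. A nondegenerate zero survives small continuous perturbations, by its topological degree. Therefore $\Phi_R(f_\infty)\uparrow\nu(f_\infty)$ almost surely as $R\to\infty$. Given $\delta>0$, fix $R$ such that $\mathbb E\Phi_R(f_\infty)\ge(1-\delta)/(6\pi)$.

The claim gives the limits of the first two moments of $\int_\Omega\Phi_R(f_\xi)\,d\xi$. This integral therefore converges in probability to $|\Omega|\,\mathbb E\Phi_R(f_\infty)$. Each dark point is counted by $\nu(f_\xi+e_\xi)$ for a set of $\xi$ of measure $n^{-2}$. Since $K\sim4n^2$, we obtain, with probability $1-o(1)$,

$$\frac{\#\{\text{dark points}\}}{K}\ge(1-2\delta)\,\frac\pi6\,\frac{|\Omega|}{4\pi^2}-\frac R4\int_\Omega\|e_\xi\|_\infty\,d\xi. \tag{7}$$

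*The mean when $\theta\le\theta_0$.* Take $\Omega=\mathbb T^2$. Sobolev's inequality on $B$ and Parseval's identity bound $\int\|e_\xi\|_\infty^2\,d\xi$ by an absolute constant times $\mu^2/\sigma^2$. Since $\pi/6>0.52$, the lemma follows from (7) on choosing first $\delta$ and then $\theta_0$ small.

*The mean when $a_0\le a/10$.* Now $2\alpha n\le\pi/5$. Let $\Omega$ be the complement of $[-\pi/5-\delta,\pi/5+\delta]^2$. We have

$$e_\xi(\tau)=\frac{\mu}{\sigma\sqrt K}\,\Delta(\xi_1+\tau_1/n)\,\Delta(\xi_2+\tau_2/n),\qquad \Delta(x)=\sum_{|k|\le n}e^{i(\alpha k^2-kx)}.$$

For $\xi\in\Omega$ and large $n$, one of the two arguments $x$ is at distance at least $\delta/2$ from $[-\pi/5,\pi/5]$ modulo $2\pi$. The phase increments $\alpha(2k+1)-x$ are then monotone and stay at distance at least $\delta/2$ from $2\pi\mathbb Z$, within a single period. Summation by parts gives $\Delta(x)=O(1/\delta)$.

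For the other factor, Sobolev's inequality and Parseval's identity give

$$\int_0^{2\pi}\sup_{0\le s\le1}|\Delta(x+s/n)|^2\,dx=O(n).$$

Thus the last term of (7) tends to zero. As $\delta\to0$, the first term tends to $\frac{24}{25}\cdot\frac\pi6>0.5026$. □

We can now state the main result.

**Theorem 4.6.** *Consider the random scene of §2. Suppose that $\alpha/\pi$ is irrational, that $\theta K\to\infty$, and that $\theta\le\theta_0$ or $a_0\le a/10$. With probability tending to one, the following statements hold.*

1. *The matrix $X_0=\rho\rho^T$ is the only real positive semidefinite matrix that reproduces the $N<4K$ intensities. It is also the unique solution of (2) with $\eta=0$.*
2. *If the data contain noise of norm at most $\eta$, every solution of (2), with or without the constraint $X\succeq0$, satisfies $\|X-X_0\|_F\le2C\eta$. The constant $C$ depends on $n$, $\alpha$ and $\rho$.*
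3. *Both statements hold for the exact Green's function, with $C$ doubled, once $L/\lambda$ exceeds a threshold that depends on $n$, $\alpha$ and $\rho$.*

*Proof.* Fix $\varepsilon\le10^{-3}$. For large $n$ we have $K-1-k_0<0.502K$. Given $S$, the nonzero reflectivities have a joint density, so they almost surely avoid the null set in Corollary 4.3. By Lemmas 4.4 and 4.5, the scene is determined by its dark points with probability $1-O(\varepsilon)-o(1)$. Since $\varepsilon$ is arbitrary, this probability tends to one.

The three statements now follow from Theorem 3.2. For (2) we use that $X_0$ is feasible, so every solution has nuclear norm at most $\|X_0\|_*$. □

## 5. Examples and lower bounds

We first give four obstructions to strengthening Theorem 4.6. In the Fresnel approximation, moving the source within the array only translates $\xi$. The first three examples therefore persist with any number of such sources, fired one at a time, and any number of receivers.

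**Proposition 5.1.** *In the Fresnel approximation the following statements hold.*

1. *If $\theta K$ has a finite positive limit, no method recovers the scene with probability tending to one.*
2. *If $\rho$ is supported on a circle centered at the origin, then $(\rho_j)$ and $(\rho_{-j})$ give the same intensities.*
3. *There is a nonempty open set of positive scenes for which $X_0$ is not the unique solution of (2) with $\eta=0$, even with the constraint $X\succeq0$.*
4. *If a scene and its translate by one mesh step both fit in the window, their data satisfy $\|b_I'-b_I\|_{\ell_2}\le4\pi(a_0/a)\|b_I\|_{\ell_2}$. The data coincide when $\alpha\in\pi\mathbb Z$.*

*Proof.* (1) With probability bounded away from zero there is exactly one scatterer. Its intensity pattern does not depend on its position.

(2) The factor $m_j$ is constant on the circle, so the two fields are conjugate up to a constant phase.

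(3) Replace every diagonal entry of $X_0$ by $\|\rho\|_{\ell_2}^2/K$. Since $|g_j|=1$, this changes neither the data nor the trace. If $\rho$ is close to a coordinate vector, the new matrix is positive definite and entrywise nonnegative, and it differs from $X_0$.

(4) The translation shifts $|\psi_\rho|^2$ by $2\alpha$ in one variable. This function has degree at most $2n$ in that variable. By Parseval's identity, the relative change is at most $4\alpha n=4\pi a_0/a$. □

Thus "with high probability" cannot be replaced by "for all scenes", or even by "for almost all scenes". Some condition on $\alpha$ is needed, and the constant in (3) cannot be uniform in $\alpha$.

The next bounds concern the number of receivers. They hold for any medium and any illuminations.

**Proposition 5.2.** *Let $\Xi(X)_p=c_p^TX\overline{c_p}$, where $c_1,\dots,c_N\in\mathbb C^K$ are arbitrary.*

1. *If $N<K$, almost every $\rho\in(0,\infty)^K$ has the same data $\Xi(\rho\rho^T)$ as infinitely many other positive scenes.*
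2. *Suppose that $0\le\delta<1$ and that $(1-\delta)\|X\|_F\le\|\Xi(X)\|_{\ell_2}\le(1+\delta)\|X\|_F$ for all real $X$ of rank one. Then*

$$N\ge\frac{K^2}{12}\Big(\frac{1-\delta}{1+\delta}\Big)^2 .$$

*Proof.* (1) The data map is polynomial. Its differential has constant rank, at most $N$, on an open set of full measure. The constant rank theorem gives fibers of positive dimension there.

(2) The test is the one used for Gaussian vectors in [6]. For each $p$ there is a real unit vector $x$ with $|c_p^Tx|^2\ge\|c_p\|^2/2$. The upper inequality for $X=xx^T$ gives $\|c_p\|^4\le4(1+\delta)^2$. For $x$ uniform on the real unit sphere, $\mathbb E|c_p^Tx|^4\le3\|c_p\|^4/K^2$. Averaging the square of the lower inequality gives $(1-\delta)^2\le12N(1+\delta)^2/K^2$. □

By the first bound, Theorem 4.6 with $\theta=1$ uses the optimal number of receivers up to a factor of four. By the second, the estimate $\delta_2\le\sqrt3-1$ in the proof of [7, Theorem 4.3] would require order $K^2$ receivers. In the Fresnel approximation that estimate fails for any number of receivers, because the kernel contains differences of two diagonal matrix units.

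The condition $\delta_2<1$ of [7, Theorem 3.4] is also insufficient for recovery. Let $\Xi$ be the orthogonal projection on $3\times3$ matrices whose kernel is spanned by $\operatorname{diag}(1,-\frac14,-\frac14)$. The kernel contains no nonzero matrix of rank at most two, so $\delta_2<1$ by compactness. Yet $\operatorname{diag}(0,\frac14,\frac14)$ has the same data as $\operatorname{diag}(1,0,0)$ and a smaller nuclear norm. Our proofs use neither of these two theorems.

## 6. Conclusion

Under the hypotheses of Theorem 4.6, the lifted program of [7] recovers a random planar scene from one point source and fewer than $4K$ intensities. When the window is at most a tenth as wide as the array, this holds for every occupation probability with $\theta K\to\infty$, including a full window. Recovery is certified by the dark points of the pattern, in a regime where no restricted isometry property holds.

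The result is asymptotic and gives no rate of convergence. We have not bounded the noise constant $C$ from above, and so we have not estimated how large $L/\lambda$ must be for the exact Green's function. The proof also does not cover linear arrays, three-dimensional windows or scatterers of equal reflectivity.
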